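# Recursive Prediction of Gaussian Signals in Uniform Noise, Optimal to Within a Universal Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—A linear Gaussian system whose output passes through a subtractively dithered quantizer is observed in uniform noise. The Kalman filter can then be worse than the optimal nonlinear filter by an arbitrarily large factor. We make two changes to it: the innovation is requantized, and the nominal noise variance depends on the predicted error. For a loss that is linear in small errors and logarithmic in large ones, the expected cumulative output prediction loss of the new filter is at most 15 times that of the best causal predictor. This holds for every dimension, horizon, linear dynamics, and step size, even when the measurement vectors are chosen by feedback. For stationary Gaussian signals with a spectral density, the steady-state root-mean-square prediction error is within a factor $2\pi/\sqrt3$ of the optimum. With a modified nonlinearity and loss, and larger universal constants, both comparisons extend to all symmetric log-concave noise, the second in time average. For a constant unknown vector, uniform noise, and bounded deterministic measurement vectors, the filter attains $O(1/n^2)$ mean-square error (MSE) uniformly on a ball whenever any estimator does.**

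***Index Terms*—Bounded noise, dithered quantization, Kalman filtering, log-concave densities, nonlinear filtering, oversampling.**

## I. INTRODUCTION

A quantizer with subtractive dither adds independent, uniformly distributed noise to its input [1]. Linear estimators use only the variance of this noise. When measurements are plentiful, most of the information lies instead at the two edges of the noise density.

We consider the system

$$y_k=a_k'x_k+e_k,\qquad x_{k+1}=F_kx_k+u_k+\xi_k \tag{1}$$

where $x_k\in\mathbb R^r$ is the state, $u_k$ is a known input, $\xi_k$ is process noise, and the $e_k$ are independent and uniform on $[-\delta,\delta]$. The quantizer step is $\Delta=2\delta$. Primes denote transposes, logarithms are natural, and matrix inequalities refer to the positive semidefinite order.

Rangan and Goyal [2] treated a constant state. They gave a recursion whose squared error is almost $O(1/n^2)$ after $n$ samples, compared with order $1/n$ for least squares. Their analysis requires independent, persistently exciting random vectors $a_k$. They left open the case of deterministic vectors and the most general conditions for the $1/n^2$ rate. They also observed a large gap between recursive and nonrecursive estimates, and suggested that ellipsoidal methods might narrow it.

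Behind these questions is a more general one. With Gaussian noise, a vector and a matrix summarize the past without loss. With uniform noise, the exact posterior retains a growing list of linear constraints. Can a vector and a matrix still do nearly as well, on every system?

We show that they can, for the task of predicting the measured output of a Gaussian system. The factor lost is bounded by an absolute constant.

### A. Summary of Contribution

The main result, Theorem 3, compares a filter having the complexity of the Kalman filter with all causal predictors. The comparison is nonasymptotic and holds separately for each Gaussian model. It needs no stability, observability, or excitation, and it permits feedback. Theorem 4 gives the corresponding MSE statement for stationary signals, including a spectral formula for the optimal error up to a constant factor. Theorem 5 extends the comparison to symmetric log-concave noise. We know of no earlier finite-dimensional filter with such guarantees for uniform noise.

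Theorems 1 and 2 give error bounds without Gaussian assumptions, and settle the question of bounded deterministic measurement vectors. Theorem 6 addresses a source coding question raised in [2].

The principal argument is as follows. The filter maintains a Gaussian density, which is not the posterior. We design the update so that the logarithm of this density at the true signal increases, on average, in proportion to the current prediction loss. The increase holds whether or not the filter's nominal variance is accurate. No density computed from the data can gain more than the mutual information. In turn, the mutual information is bounded by a multiple of the loss of the *best* predictor.

### B. Related Work

Consistent reconstruction and its $1/n^2$ error law were developed in [3], [4]. Powell [5] proved an $O(1/n^2)$ MSE bound for the recursion of [2] with random measurement vectors. Nonrecursive estimates are analyzed in [6], [7]. Recently, Xu and Li [8] used set-membership estimation to obtain logarithmic regret in stochastic contextual bandits with tightly bounded noise. These works concern a constant unknown vector.

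Ellipsoidal filters [9], [10] enclose every state compatible with the noise bounds. Our matrix instead bounds a second moment. Nonlinear functions of the innovation appear in the approximate filters of Curry [11] and Masreliez [12], and in filters for sensors that transmit quantized innovations [13]. Their derivations treat the predictive law as Gaussian, which can be misleading [14]. We keep this architecture but do not use that approximation.

For noise with finite Fisher information, the posterior Cramér–Rao bound [15] shows that the ordinary Kalman filter loses at most the product of the noise variance and its Fisher information. This product is unbounded over log-concave densities and infinite for uniform noise. Scale-dependent scores are used for finite-sample location estimation in [16].

Several ingredients of our proofs are familiar. Unbiasedness of dithered rounding is classical [1]. Information bounds on filtering error go back to Zakai and Ziv [17]. The Gaussian potential is related to those used for stochastic regression [18] and online Bayesian prediction [19], and we use it in the variational lower bound on mutual information [20]. The new step is an update for which the potential increases in conditional expectation at every value of the error.

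## II. PROPOSED FILTER AND ERROR BOUNDS

Write $z_k=a_k'x_k$ for the noiseless output. The filter stores a vector $\hat x_k$ and a matrix $P_k\ge0$. Its prediction, prediction error, and nominal standard deviation are

$$\hat z_k=a_k'\hat x_k,\qquad t_k=z_k-\hat z_k,\qquad s_k=(a_k'P_ka_k)^{1/2}.$$

Given deterministic $\hat x_0$, $P_0$, and matrices $W_k\ge0$, the recursion is

$$\begin{aligned}
K_k&=\frac{P_ka_k}{s_k^2+\rho(s_k)},\\
\hat x_{k+1}&=F_k\big[\hat x_k+K_k\,\phi(y_k-\hat z_k)\big]+u_k,\\
P_{k+1}&=F_k\big[P_k-K_ka_k'P_k\big]F_k'+W_k.
\end{aligned}\tag{2}$$

The measurement update is skipped when $s_k=0$. We choose

$$\phi(u)=\Delta\operatorname{round}(u/\Delta),\qquad
\rho(s)=\begin{cases}s(\Delta-s),&s\le\delta,\\ \delta^2,&s>\delta.\end{cases}\tag{3}$$

As in [2], a measurement consistent with the current estimate causes no correction. When $0<s_k\le\delta$, an inconsistent measurement moves the estimate by an integer multiple of $P_ka_k/s_k$.

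The loss naturally associated with the filter is

$$\ell(s)=\log\Big(1+\frac{s^2}{\rho(s)}\Big),\qquad \ell(0)=0. \tag{4}$$

For (3), this equals $-\log(1-s/\Delta)$ when $s\le\delta$ and $\log(1+s^2/\delta^2)$ otherwise. It is increasing, is asymptotic to $s/\Delta$ at zero, and satisfies

$$\ell(s)\ge s/\Delta\quad(0\le s\le8\delta),\qquad \ell(s)\ge2\log(s/\delta)\quad(s>0). \tag{5}$$

On $[\delta,8\delta]$, the first inequality follows by checking the endpoints and using concavity.

*Assumption 1:* In (1),

a) $x_0$ and all the $\xi_k$ and $e_k$ are independent;

b) each $e_k$ is uniform on $[-\delta,\delta]$; and

c) $a_k$ is a measurable function of $y_0,\dots,y_{k-1}$, and $F_k,u_k$ are measurable functions of $y_0,\dots,y_k$.

Our first result says that the Riccati recursion in (2) gives a rigorous error bound.

*Theorem 1:* Let Assumption 1 hold with deterministic $a_k$ and $F_k$. Suppose $E\xi_k=0$, $E\xi_k\xi_k'\le W_k$, and $E(x_0-\hat x_0)(x_0-\hat x_0)'\le\kappa P_0$ for some $\kappa\ge1$. Then, for every $k$,

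$$E(x_k-\hat x_k)(x_k-\hat x_k)'\le\kappa P_k.$$

*Proof:* See Appendix A. □

We next specialize to the problem of [2].

*Theorem 2:* Let Assumption 1 hold with $F_k=I$, $u_k=\xi_k=0$, and a fixed state $x$. Suppose $\|x\|\le B$ and $\|a_k\|\le1$. Take $\hat x_0=0$, $P_0=(B^2/r)I$, and $W_k=0$.

a) For every rule choosing $a_k$ from past observations,

$$E\sum_{k<n}\ell(|t_k|)\le r+2r\log\Big(1+\frac{nB}{\delta r^{3/2}}\Big).$$

b) Suppose the $a_k$ are deterministic. If

$$\liminf_{n\to\infty}\ \min_{\|v\|=1}\frac1n\sum_{k<n}|a_k'v|>0, \tag{6}$$

then $\sup_{\|x\|\le B}E\|x-\hat x_n\|^2=O(1/n^2)$. If (6) fails, no estimator has this property.

*Proof:* See Appendix B. □

For $B=\delta\sqrt r$, the bound in a) has the best possible order in both $n$ and $r$. To see this, cycle through the coordinate vectors and take $x$ uniform on $[-\delta,\delta]^r$. After $j$ measurements of a coordinate, its posterior is uniform on an interval of expected length $2\Delta/(j+2)$. The smallest mean absolute error is a quarter of the length. By (5), every predictor therefore has expected total loss at least $(r/2)\log(1+n/(2r))$ when $r$ divides $n$.

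## III. INFORMATION BOUNDS AND OPTIMALITY

We now compare the filter with the optimum for each individual model.

*Assumption 2:* The initial state is $N(\hat x_0,P_0)$, and $\xi_k$ is $N(0,W_k)$. The covariances may be singular.

A *causal predictor* is any sequence of measurable functions $\tilde z_k(y_0,\dots,y_{k-1})$. Its memory and computation are unrestricted. Put

$$I_n=\sum_{k<n}I(z_k;y_k\mid y_0,\dots,y_{k-1}).$$

*Theorem 3:* Under Assumptions 1 and 2, for every $n$ and every causal predictor,

$$E\sum_{k<n}\ell(|z_k-\hat z_k|)\ \le\ 2I_n\ \le\ \frac{8\pi}{\sqrt3}\,E\sum_{k<n}\ell(|z_k-\tilde z_k|). \tag{7}$$

*Proof:* See Appendix C. □

The constant $8\pi/\sqrt3$ is less than 15. For stationary signals we can replace $\ell$ by squared error.

*Assumption 3:* The signal $z_k$ is a zero-mean stationary Gaussian sequence, independent of the noise. It has a spectral density $S$ on $[-\pi,\pi]$ that is not zero almost everywhere. The filter uses a realization with deterministic coefficients, initialized with the true mean and covariance.

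A rational spectrum has a realization of fixed dimension. For a general spectrum, one may use $(z_0,\dots,z_{n-1})$ as a constant state. The quantities $s_k$ and $\hat z_k$ do not depend on the realization.

Let $D_{\rm p}$ be the limiting minimum MSE for estimating $z_k$ from $y_0,\dots,y_{k-1}$. Let $D_{\rm f}$ be the same limit when $y_k$ is also available. Both limits exist by stationarity.

*Theorem 4:* Under Assumptions 1 and 3, $s_k$ decreases to the unique positive solution of

$$\ell(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{S(\theta)}{\rho(s)}\Big)\,d\theta. \tag{8}$$

Moreover,

$$D_{\rm p}\le\limsup_{k\to\infty}Et_k^2\le s^2\le\frac{4\pi^2}{3}D_{\rm p}.$$

The updated estimate $\hat z_k+a_k'K_k\phi(y_k-\hat z_k)$ has asymptotic MSE at most $\min(s,\delta)^2$, and $\min(s,\delta)^2\le CD_{\rm f}$ for a universal constant $C$.

*Proof:* See Appendix D. □

The method also applies to other noise laws. Let $f$ be a symmetric log-concave density, with units chosen so that the median of $|e|$ is 1. For $y\ge0$, set

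$$G(y)=\Pr(|e|>y),\qquad \lambda(y)=2f(y)/G(y),$$

with $\lambda=\infty$ where $G=0$. For $s>0$, define

$$\psi_s(y)=\min\{1,s\lambda(y)\}\mathbf 1_{\{y\ge1\}},\qquad
w(s)=E\psi_s(|e|)^2,\qquad m(s)=\int f\,d\psi_s.$$

The Stieltjes integral includes the jump at 1. For $0<s\le1$, let

$$\phi_s(u)=\frac{\operatorname{sgn}u}{m(s)}\sum_{j\ge1}\psi_s\Big(\frac{|u|}{2j-1}\Big),\qquad
\rho(s)=\frac{500s^2}{w(s)}. \tag{9}$$

For $s>1$, let $\phi_s(u)=u$ and $\rho(s)=\rho(1)$. Use $\phi_{s_k}$ in (2), and again define $\ell$ by (4). Appendix E shows that, for $t\le1$, the loss $\ell(t)$ is within universal factors of the squared Hellinger distance between $f$ and its translate by $t$.

*Theorem 5:* There is a universal constant $C$ with the following property. Replace the uniform density in Assumption 1 by any symmetric log-concave density, and use the filter and loss just defined.

a) Under Assumption 2, for every $n$ and every causal predictor,

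$$E\sum_{k<n}\ell(|z_k-\hat z_k|)\le C\,E\sum_{k<n}\ell(|z_k-\tilde z_k|).$$

b) Under Assumption 3, $\limsup_n n^{-1}\sum_{k<n}Et_k^2\le CD_{\rm p}$.

*Proof:* See Appendix E. □

In particular, a single constant covers the sum of dithered quantization noise and Gaussian sensor noise, whatever their relative sizes.

## IV. TWO EXAMPLES

In both examples the signal has unit variance, the noise is uniform with fixed $\delta$, and the sampling rate $R$ tends to infinity.

First, take a Gauss–Markov signal with adjacent-sample correlation $\beta=\exp(-1/R)$. The steady-state Riccati equation is

$$\beta^2s^3=\Delta(1-\beta^2)(1-s^2),$$

so $s\sim(4\delta/R)^{1/3}$. By Theorem 4, the optimal causal MSE has order $R^{-2/3}$, and the scalar recursion (2) attains this order. The ordinary Kalman filter has MSE of order $R^{-1/2}$.

Second, take a flat band-limited spectrum, with $S=R$ on $[-\pi/R,\pi/R]$. Equation (8) becomes

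$$-\log(1-s/\Delta)=R^{-1}\log\big(1+R/\rho(s)\big),$$

so $s\sim4\delta(\log R)/R$. The optimal MSE for prediction, and for reconstruction without delay, is therefore of order $(\log R)^2/R^2$. Linear prediction gives order $(\log R)/R$.

## V. CONSEQUENCES FOR SOURCE CODING

Zamir and Feder [21] analyzed oversampling followed by entropy-coded dithered quantization and linear decoding. Rangan and Goyal [2] proposed revisiting this system with a nonlinear decoder. A different route to $O(1/R^2)$ distortion changes the encoder by using a specially designed deterministic dither [22]. Here we keep the random dither.

Let $x\in\mathbb R^r$, with $r$ odd, contain the Nyquist samples of a periodic band-limited signal. Oversampling by an integer $R$ measures $x$ in $R$ orthonormal bases, one for each sampling phase. A decoder that tolerates delay can process these bases one after another.

*Theorem 6:* Let $x\sim N(0,\sigma^2I_r)$ be measured in any $R$ orthonormal bases, with independent uniform noise. Apply (2)–(3) one basis at a time, starting from $\hat x_0=0$ and $P_0=\sigma^2I$. The final MSE per component satisfies

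$$D\le\min\Big\{\sigma^2,\frac{16\delta^2}{(R+3)^2}\Big\}.$$

The joint entropy of the quantizer outputs given the dither, divided by $r$, is at most

$$\frac12\log\frac{\sigma^2}{D}+1+\frac12\log\Big(1+\frac{4\pi^2}{3}\Big).$$

*Proof:* See Appendix F. □

Thus ideal entropy coding operates within 3.4 bits per Nyquist sample of the rate-distortion function, for all $r$, $R$, and $\delta$. With linear decoding and fixed $\sigma,\delta$, the distortion has order $1/R$, so the gap is at least $\frac12\log R-O(1)$.

## VI. CONCLUSION

For Gaussian signals in symmetric log-concave noise, a Riccati recursion with a scalar nonlinearity predicts within a universal factor of the exact nonlinear filter, in the cumulative loss (4). For uniform noise, the nonlinearity is the quantizer itself.

The optimality statements concern the measured output, cumulatively or in steady state. We do not claim optimality for every coordinate of the state at every time. The constants have not been optimized. Asymmetric noise, lattice quantizers, and quantization without dither are not covered.

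## APPENDIX A
## PROOF OF THEOREM 1

*Lemma 1:* For uniform $e$ and the functions (3),

$$E\phi(t+e)=t,\qquad \operatorname{Var}\phi(t+e)\le\rho(|t|).$$

*Proof:* Write $t=j\Delta+\theta$ with $j$ an integer and $0\le\theta<\Delta$. Then $\phi(t+e)$ equals $(j+1)\Delta$ with probability $\theta/\Delta$, and $j\Delta$ otherwise. Its mean is $t$. Its variance is $\theta(\Delta-\theta)$, which is at most $\delta^2$ and equals $\rho(|t|)$ when $|t|\le\delta$. □

Suppose the theorem holds at time $k$. Put $d_k=x_k-\hat x_k$ and $\varepsilon_k=\phi(t_k+e_k)-t_k$. After the measurement update, the error is

$$(I-K_ka_k')d_k-K_k\varepsilon_k.$$

The two terms are uncorrelated by Lemma 1. The function $v\mapsto\rho(\sqrt v)$ is concave, nondecreasing, and zero at zero. Hence

$$E\varepsilon_k^2\le\rho\big((Et_k^2)^{1/2}\big)\le\rho(\sqrt\kappa\,s_k)\le\kappa\rho(s_k).$$

The second moment of the updated error is therefore at most

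$$\kappa\big[(I-K_ka_k')P_k(I-K_ka_k')'+\rho(s_k)K_kK_k'\big]=\kappa\big[P_k-K_ka_k'P_k\big]. \tag{10}$$

Multiplying the error by $F_k$ and adding $\xi_k$ completes the induction.

## APPENDIX B
## PROOF OF THEOREM 2

We begin with a construction that applies to both (3) and (9). Let $g(\cdot\,;v)$ be the $N(0,v)$ density. Let $\phi_k$ be the transformed innovation in (2), and put $\rho_k=\rho(s_k)$. Define

$$\tilde L_n=\prod_{k<n:\ s_k>0}\frac{g(\phi_k-t_k;\rho_k)}{g(\phi_k;\rho_k+s_k^2)}. \tag{11}$$

Let $\omega$ collect $x_0$ and the process noises, and let $\Pi$ be their law under Assumption 2. Fix the entire observation sequence $y$. This fixes all coefficients and all quantities computed by the filter. Each $z_k$ is then an affine function of $\omega$.

Consider an auxiliary model with these frozen coefficients, in which $z_k$ is observed in $N(0,\rho_k)$ noise whenever $s_k>0$. Recursion (2) is the exact Kalman filter for this model, evaluated at the data $\hat z_k+\phi_k$. The numerator of (11) is the conditional density of these data given $\omega$. The denominator is their marginal density in innovations form. Thus $\tilde L_n$ is the auxiliary posterior density relative to $\Pi$, and

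$$\int\tilde L_n(\omega,y)\,\Pi(d\omega)=1\qquad\text{for every }y. \tag{12}$$

Now return to the true model. Given $t_k$ and $s_k$, the increment of $2\log\tilde L_k$ has mean $\Gamma(t_k,s_k)$, where

$$\Gamma(t,s)=\ell(s)+\frac{E\phi(t+e)^2}{\rho(s)+s^2}-\frac{E(\phi(t+e)-t)^2}{\rho(s)} \tag{13}$$

for $s>0$, and $\Gamma(t,0)=0$.

*Lemma 2:* For uniform noise and the functions (3), $\Gamma(t,s)\ge\ell(|t|)$ for all $t$ and all $s>0$.

*Proof:* For $t=0$ we have $\Gamma=\ell(s)\ge0$. For $t\ne0$, put

$$\alpha=\frac{\rho(|t|)+t^2}{\rho(s)+s^2},\qquad \beta=\frac{\rho(|t|)}{\rho(s)}.$$

The variance of $\phi(t+e)$ enters (13) with a negative coefficient. Lemma 1 therefore gives $\Gamma\ge\ell(s)+\alpha-\beta$. Since $\log(\alpha/\beta)=\ell(|t|)-\ell(s)$,

$$\Gamma(t,s)-\ell(|t|)\ge(\alpha-\log\alpha)-(\beta-\log\beta).$$

Both $\rho$ and $\ell$ are nondecreasing. Hence $\alpha\ge\beta\ge1$ if $|t|\ge s$, and $\alpha\le\beta\le1$ otherwise. The function $u-\log u$ decreases on $(0,1]$ and increases on $[1,\infty)$, so the right side is nonnegative. □

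*Lemma 3:* Suppose $\Gamma\ge0$ and the positive part of $\log\tilde L_k$ is integrable for each $k\le n$. Then $\log\tilde L_n$ is integrable and

$$2E\log\tilde L_n=E\sum_{k<n}\Gamma(t_k,s_k).$$

*Proof:* If $\log\tilde L_k$ is integrable, the next increment has an integrable positive part. Given $(t_k,s_k)$, that increment is integrable with nonnegative mean. Its negative part therefore has expectation no larger than its positive part. The result follows by induction. □

*Part a).* Put $M_k=P_k^{-1}$. Omitting steps with $a_k=0$, we have

$$M_{k+1}=M_k+a_ka_k'/\rho_k,\qquad \log\frac{\det M_{k+1}}{\det M_k}=\ell(s_k). \tag{14}$$

Each step increases $\operatorname{tr}M_k^{1/2}$ by at most $1/\delta$. If $s_k\le\delta$, concavity of $M\mapsto\operatorname{tr}M^{1/2}$ bounds the increase by

$$\frac{a_k'M_k^{-1/2}a_k}{2\rho_k}\le\frac{\|a_k\|s_k}{2\delta s_k}.$$

If $s_k>\delta$, apply the triangle inequality for the nuclear norm to the matrix $[M_k^{1/2},\,a_k/\delta]$. Consequently,

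$$\operatorname{tr}M_n^{1/2}\le r^{3/2}/B+n/\delta. \tag{15}$$

For a constant state, $\tilde L_n$ is the ratio of the $N(\hat x_n,P_n)$ density to the $N(0,P_0)$ density at $x$. By (15) and the arithmetic–geometric mean inequality,

$$2\log\tilde L_n\le x'M_0x+\log\frac{\det M_n}{\det M_0}\le r+2r\log\Big(1+\frac{nB}{\delta r^{3/2}}\Big).$$

Here $s_k=0$ implies $a_k=0$, and hence $t_k=0$. Lemmas 2 and 3 prove a).

*Part b).* Constants in this part may depend on the model, but not on $n$. Under (6), there is $\gamma\in(0,1]$ such that $\sum_{k<n}|a_k'v|\ge\gamma n$ for all unit $v$ and all large $n$. Let $j=\lfloor\gamma n/2\rfloor$. Since $\rho\le\Delta^2\ell$, the Cauchy–Schwarz inequality and (14) give

$$v'M_nv\ge\frac{\big(\sum_{j\le k<n}|a_k'v|\big)^2}{\sum_{j\le k<n}\rho_k}
\ge\frac{\gamma^2n^2}{4\Delta^2\log(\det M_n/\det M_j)}.$$

Put $b_n=n^2\|P_n\|$. By (15), $\|M_n\|=O(n^2)$, so the determinant ratio is at most $(C_1b_j)^r$. Thus $b_n\le C_2\log(C_1b_j)$ for large $n$. Choose $b$ exceeding the finitely many initial values and satisfying $C_2\log(C_1b)\le b$. Induction gives $b_n\le b$ for all $n$. Theorem 1 with $\kappa=r$ now gives the MSE bound.

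If (6) fails, there are unit vectors $v_n$ with $\sum_{k<n}|a_k'v_n|=o(n)$ along a subsequence. Fix $T>0$. The observation laws for $x=0$ and $x=Tv_n/n$ have total variation distance at most

$$\frac{T}{n\Delta}\sum_{k<n}|a_k'v_n|\to0.$$

For any estimator, the two MSEs therefore sum to at least $(1-o(1))T^2/(2n^2)$. Since $T$ is arbitrary, a uniform $O(1/n^2)$ bound is impossible.

## APPENDIX C
## PROOF OF THEOREM 3

The first lemma holds for either filter.

*Lemma 4:* Under Assumption 2, if $\Gamma\ge0$, then

$$E\sum_{k<n}\Gamma(t_k,s_k)\le2I_n.$$

Also, $t_k=0$ almost surely on $\{s_k=0\}$.

*Proof:* Let $f$ be the noise density. Even with feedback, the joint law of $(\omega,y)$ is

$$\Pi(d\omega)\prod_k f\big(y_k-z_k(\omega,y)\big)\,dy_k. \tag{16}$$

The true posterior density relative to $\Pi$ is therefore

$$L_n=\prod_{k<n}\frac{f(y_k-z_k)}{p(y_k\mid y_0,\dots,y_{k-1})}.$$

For the inequality, we may assume $I_n<\infty$. Then $\log L_k$ is integrable with mean $I_k$ for $k\le n$. By (12), $E(\tilde L_k/L_k)\le1$. In particular, the positive part of $\log\tilde L_k$ is integrable. Lemma 3 applies, and Jensen's inequality gives $E\log\tilde L_n\le I_n$.

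If $s_k=0$, then $z_k=\hat z_k$ almost surely under the auxiliary posterior. Since $\tilde L_k>0$, this equality holds for $\Pi$-almost every $\omega$. By (16), it holds almost surely in the true model. □

Lemmas 2 and 4 give the first inequality in (7). For the second, we need a bound on the information in one measurement.

*Lemma 5:* Let $z$ have standard deviation $\sigma$, and let $e$ be independent and uniform on $[-\delta,\delta]$. Then

$$I(z;z+e)\le\min\Big\{\frac{\pi\sigma}{\sqrt3\Delta},\ \frac12\log\frac{2\pi\mathrm e\,(\sigma^2+\delta^2/3)}{\Delta^2}\Big\}. \tag{17}$$

If $z$ is log-concave, then, for every constant $c$,

$$2I(z;z+e)\le\frac{8\pi}{\sqrt3}\,E\ell(|z-c|). \tag{18}$$

*Proof:* The second bound in (17) is the Gaussian maximum entropy bound.

For the first, $d=(z+e)\bmod\Delta$ is uniform and independent of $z$. Given $d$, the observation is determined by the indicators $\mathbf 1_{\{z>\theta\}}$ for $\theta\in d+\delta+\Delta\mathbb Z$. Let $F$ be the distribution function of $z$, and let $h_b$ be binary entropy. Subadditivity of entropy, followed by integration by parts, gives

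$$\Delta\,I(z;z+e)\le\int h_b(F(\theta))\,d\theta
=\int_0^1\big(F^{-1}(p)-Ez\big)\log\frac p{1-p}\,dp.$$

The standard logistic law has variance $\pi^2/3$. By the Cauchy–Schwarz inequality, the last integral is at most $\pi\sigma/\sqrt3$.

For (18), assume $\sigma>0$. A log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ [23]. Thus $|z-c|$ stochastically dominates $U\sigma/2$, where $U$ is uniform on $[0,1]$.

If $\sigma\le16\delta$, then (5) gives $E\ell(|z-c|)\ge\sigma/(4\Delta)$, and (18) follows from the first bound in (17). If $b=\sigma/\delta>16$, then (5) and (17) give

$$E\ell(|z-c|)\ge2\log b-3.4,\qquad 2I(z;z+e)\le2\log b+1.5.$$

The ratio of the second bound to the first is less than 4. □

For fixed past observations, (16) shows that the posterior of $\omega$ is a Gaussian measure multiplied by log-concave functions of affine forms. It is log-concave, and so is the conditional law of its affine image $z_k$. Apply (18) to that law with $c=\tilde z_k$. Averaging and summing over $k$ proves the second inequality in (7).

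## APPENDIX D
## PROOF OF THEOREM 4

The number $s_k^2$ is the Gaussian prediction variance when the earlier samples have noise variances $\rho(s_0),\dots,\rho(s_{k-1})$. Clearly $s_1\le s_0$. Suppose $s_0\ge\dots\ge s_k$. At every lag, the observation used to predict $z_{k+1}$ is then no noisier than the one used to predict $z_k$, and there is one additional observation. Stationarity gives $s_{k+1}\le s_k$. Hence $s_k$ decreases to a limit $s$.

Each $s_k$ is positive, since finitely many noisy observations cannot determine a nondegenerate Gaussian variable. Let $\Sigma_n$ be the covariance of $(z_0,\dots,z_{n-1})$, and let $N_n=\operatorname{diag}(\rho_0,\dots,\rho_{n-1})$. The innovations factorization gives

$$\sum_{k<n}\ell(s_k)=\log\det\big(I+N_n^{-1/2}\Sigma_nN_n^{-1/2}\big).$$

Szegő's theorem [24] states that, for $v>0$,

$$\frac1n\log\det(I+\Sigma_n/v)\to\frac1{2\pi}\int_{-\pi}^{\pi}\log(1+S/v)\,d\theta.$$

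Since $\rho$ is bounded and $S$ is nonzero, it follows that $s>0$. For any $\epsilon>0$, all but finitely many $\rho_k$ lie in $[\rho(s),\rho(s)+\epsilon]$. Monotonicity of the determinant then gives (8). The root is unique because the left side of (8) is strictly increasing and the right side is nonincreasing.

The upper bounds on the filter's errors follow from Theorem 1 and (10). It remains to bound the optimal errors from below.

Represent $(z_0,\dots,z_{n-1})$ as linear measurements of a constant state $x\sim N(0,I)$. Theorem 1, the maximum entropy bound, and (14) give

$$2I_n=2I(x;y_0,\dots,y_{n-1})\ge-\log\det P_n=\sum_{k<n}\ell(s_k).$$

Let $\sigma_k$ be the conditional standard deviation of $z_k$ given the past, and put $\bar\sigma=\liminf_n n^{-1}\sum_{k<n}E\sigma_k$. In (17), replace $\sigma^2+\delta^2/3$ by $(\sigma+\delta/\sqrt3)^2$. Both bounds are then concave in $\sigma$, so

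$$\ell(s)\le\min\Big\{\frac{2\pi\bar\sigma}{\sqrt3\Delta},\ 2\log\frac{\sqrt{2\pi\mathrm e}\,(\bar\sigma+\delta/\sqrt3)}{\Delta}\Big\}.$$

If $s\le8\delta$, then (5) yields $s\le2\pi\bar\sigma/\sqrt3$. Otherwise it yields $s\le2.07\bar\sigma+1.2\delta$, and hence $s\le2.5\bar\sigma$. In both cases,

$$s\le\frac{2\pi}{\sqrt3}\,\bar\sigma\le\frac{2\pi}{\sqrt3}\sqrt{D_{\rm p}}. \tag{19}$$

Finally, condition on the past. The differential entropy of $z_k$ is at least $\log\sigma_k$, by the density bound used in Lemma 5. Observing $y_k$ reduces it by at most the second bound in (17). The minimum MSE after that observation is therefore at least

$$\frac{\sigma_k^2\Delta^2}{(2\pi\mathrm e)^2(\sigma_k^2+\delta^2/3)}\ge c\min(\sigma_k,\delta)^2$$

for a universal $c>0$.

We have $\min(\sigma_k,2s)\ge\sigma_k-\sigma_k^2/(8s)$ and $E\sigma_k^2\le s_k^2$. By (19), the time average of $E\min(\sigma_k,2s)$ has lower limit at least $s/7$. That of $E\min(\sigma_k,\delta)$ consequently has lower limit at least $\min(s,\delta)/14$. Jensen's inequality gives $D_{\rm f}\ge c\min(s,\delta)^2/196$.

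## APPENDIX E
## PROOF OF THEOREM 5

In this appendix, $c$ and $C$ denote positive universal constants whose values may change.

Log-concavity makes $\lambda$ nondecreasing. It is continuous where finite, and tends to infinity at the edge of a bounded support. Since $G(1)=1/2$ and $f$ is nonincreasing on $[0,\infty)$,

$$\log2\le\lambda(1)\le1,\qquad G(by)\le G(y)^b\le2^{1-b}G(y)\quad(b,y\ge1). \tag{20}$$

In particular, $f(0)\le1/2$ and $Ee^2\le5$. Also, $w\le1/2$, and $w(s)\ge cs^2$ for $s\le1$. Thus $1000\le\rho(1)\le C$. The function $w$ is nondecreasing and concave in $s^2$, and it vanishes at zero. It follows that $\rho$ and $\ell$ are nondecreasing.

Let $s\le1$. The measure $d\psi_s$ has mass at most 1. It is carried by the set $\{y\ge1:s\lambda(y)\le1\}$, on which $2sf=G\psi_s$. Comparing $2s\,m(s)=\int G\psi_s\,d\psi_s$ with $w(s)=\int G\,d(\psi_s^2)$ gives

$$2s\,m(s)\le w(s)\le4s\,m(s). \tag{21}$$

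Fubini's theorem gives $m(s)=\int\psi_s\,d(-f)$, which is nondecreasing in $s$. Therefore

$$w(\theta s)\le2\theta w(s)\qquad(0<\theta,s\le1). \tag{22}$$

The next two lemmas replace Lemmas 2 and 5.

*Lemma 6:* For all $s>0$ and all $t$,

$$\Gamma(t,s)\ge\ell(s)-\tfrac12\min\{1,\ell(s)\}+\frac{t^2}{2(\rho(s)+s^2)}\ge\tfrac12\ell(|t|). \tag{23}$$

*Proof:* By symmetry, take $t\ge0$. First let $s\le1$, and abbreviate $w(s)$, $m(s)$, and $\rho(s)$ to $w$, $m$, and $\rho$. Outside a null set, $\phi_s$ is a mixture of quantizers:

$$\phi_s(u)=\frac1m\int\operatorname{round}\Big(\frac u{2y}\Big)\,d\psi_s(y).$$

Put $\mu(t)=E\phi_s(t+e)$. Then $\mu(0)=0$ and, almost everywhere,

$$\mu'(t)=\frac1m\int\sum_{j\in\mathbb Z}f\big((2j-1)y-t\big)\,d\psi_s(y)\ge1.$$

Indeed, one of the arguments of $f$ lies in $[-y,y]$, so the sum is at least $f(y)$. Hence $\mu(t)\ge t$.

We also need an upper bound at $t=s$. If $y\ge1$ and $s\lambda(y)\le1$, then

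$$f(y-s)\le\tfrac12\lambda(y)G(y)\exp(s\lambda(y))\le3f(y)$$

and

$$\sum_{j\ge2}f\big((2j-1)y-s\big)\le\sum_{i\ge1}f(y+i)\le\int_y^\infty f=\frac{f(y)}{\lambda(y)}\le2f(y).$$

It follows that

$$\mu(s)=\frac1m\int\sum_{j\ge1}\Pr\big(|e-(2j-1)y|<s\big)\,d\psi_s(y)\le10s.$$

By (20), $E\psi_s(|e|/(2j-1))^2\le4^{1-j}w$. Minkowski's inequality and (21) give $E\phi_s(e)^2\le4w/m^2\le64s^2/w$. In addition,

$$0\le\phi_s(t+e)-\phi_s(e)\le\frac{1+t/2}{m}\le\frac{4(s+t)}w.$$

This difference has mean $\mu(t)$. Since $s\mu(t)\le10s^2+t\mu(t)$, we obtain

$$E\phi_s(t+e)^2\le\frac{128s^2+8(s+t)\mu(t)}w\le\frac{208s^2+16t\mu(t)}w. \tag{24}$$

Rewrite (13) as

$$\Gamma(t,s)=\ell(s)+\frac{2t\mu(t)-t^2}{\rho}-\frac{s^2E\phi_s(t+e)^2}{\rho(\rho+s^2)}.$$

Here $s^2/\rho=w/500\le0.001$, so $\ell(s)\ge0.99s^2/\rho$. Substituting (24) and using $\mu(t)\ge t$ gives $\Gamma\ge(s^2+t^2)/(2\rho)$. This implies the first inequality in (23).

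For $s>1$, the update is linear, and

$$\Gamma(t,s)=\ell(s)+\frac{t^2}{\rho+s^2}-\frac{Ee^2}{\rho}\,\frac{s^2}{\rho+s^2}.$$

The subtracted term is at most $0.005\min\{1,\ell(s)\}$, so the first inequality holds again.

For the second, it suffices to show that $\ell(t)\le\ell(s)+t^2/(\rho(s)+s^2)$. For $t\le s$ this follows from monotonicity. For $t>s$, use $\ell(t)\le\log(1+t^2/\rho(s))$ and concavity of the logarithm. □

*Lemma 7:* If $z$ is log-concave with standard deviation $\sigma$ and is independent of $e$, then

$$I(z;z+e)\le C\ell(\sigma),\qquad 2I(z;z+e)\le\log\big(C(1+\sigma^2)\big). \tag{25}$$

*Proof:* The second bound follows from maximum entropy, $Ee^2\le5$, and $f\le1/2$. It implies the first when $\sigma\ge1$. We may therefore assume $0<\sigma\le1$.

Define

$$H(t)=\int\big(\sqrt{f(y-t)}-\sqrt{f(y)}\big)^2dy.$$

We claim that $H(t)\le Cw(t)$ for $t>0$. This is immediate for $t\ge1$. For $t<1$, choose $q\ge1$ with $t\lambda(q)=1$. If no such point exists, take $q=\infty$ and $f(q)=0$. Split

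$$\sqrt f=\big(\sqrt f-\sqrt{f(q)}\big)_++\min\big\{\sqrt f,\sqrt{f(q)}\big\}.$$

Log-concavity gives $|f'(y)|/f(y)\le\lambda(|y|)$ almost everywhere inside the support. Translation by $t$ thus changes the first summand, in squared $L^2$ norm, by at most

$$\tfrac14t^2E\big[\lambda(|e|)^2;\,|e|<q\big]\le w(t)/2.$$

The second summand is unimodal with maximum $\sqrt{f(q)}$. Its squared change is at most $2tf(q)=G(q)\le w(t)$. Hence $H(t)\le3w(t)$, proving the claim.

Let $F$ be the distribution function of $z$, and let $B_1,B_2,\dots$ be the binary digits of $F(z)$. These are independent fair bits that determine $z$. By the chain rule,

$$I(z;z+e)=\sum_{j\ge0}I(B_{j+1};z+e\mid B_1,\dots,B_j).$$

For a fair bit with conditional observation densities $p_0,p_1$, bounding relative entropy by chi-square divergence shows that the information is at most $\int(\sqrt{p_0}-\sqrt{p_1})^2$. Given the first $j$ digits, draw $z^0$ and $z^1$ independently from the two conditional laws corresponding to the next digit. Put $d_j^2=E(z^0-z^1)^2$. By joint convexity of squared Hellinger distance and concavity of $w$ in the squared argument, the $j$th term is at most $Cw(d_j)$.

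The density of a log-concave variable at its $p$-quantile is at least $\min(p,1-p)/(\sqrt3\sigma)$ [25]. Thus $z$ is an increasing $\sqrt3\sigma$-Lipschitz image of a standard Laplace variable. Divide the Laplace law into $2^j$ intervals of equal probability, with $j\ge1$. On the two extreme intervals the conditional law is a shifted or reflected exponential. The $i$th bounded interval from either end, up to the median, has length $\log(1+1/i)\le1/i$. Summing the squared lengths gives $d_j^2\le C\sigma^22^{-j}$, and this also holds for $j=0$.

Now (22) gives

$$I(z;z+e)\le C\sum_{j\ge0}w(\sigma2^{-j/2})\le Cw(\sigma)\le C\ell(\sigma).\qquad\square$$

For $t\le1$, the Cauchy–Schwarz inequality and (24) with $s=t$ also give

$$t\le\int\phi_t(y)\big[f(y-t)-f(y)\big]\,dy\le Ct\sqrt{H(t)/w(t)}.$$

Thus $H$, $w$, and $\ell$ are comparable on $(0,1]$, as stated in Section III.

*Part a).* Lemmas 4 and 6 bound the filter's expected total loss by $4I_n$. The predictive law of $z_k$ is log-concave, as in Appendix C. Let $\sigma_k$ be its standard deviation. Lemma 7 gives $I_n\le CE\sum_{k<n}\ell(\sigma_k)$.

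By the density bound, any predictor has error at least $\sigma_k/4$ with conditional probability at least $1/2$. Its conditional expected loss is therefore at least $\ell(\sigma_k/4)/2\ge\ell(\sigma_k)/32$. This proves a).

*Part b).* The proof in Appendix D that $s_k$ decreases to some $s>0$ applies unchanged. Put

$$A=\rho(s)+s^2,\qquad \sigma^2=D_{\rm p},\qquad T^2=\limsup_n\frac1n\sum_{k<n}Et_k^2.$$

Combine Lemma 4 with (23) and (25), and average over time. The bound $\ell(v)\le C(w(v)+v^2)$ is concave in $v^2$, so Jensen's inequality gives

$$\ell(s)+T^2/A\le C_1w(\sigma)\qquad\text{if }\sigma\le1 \tag{26}$$

for a universal $C_1\ge1$. In particular, $\sigma>0$. For every $\sigma$, it also gives

$$\log\frac A{\rho(s)}+\frac{T^2}{2A}\le\log\big(C(1+\sigma^2)\big). \tag{27}$$

Let $\theta=1/(4000C_1)$. Suppose first that $\sigma\le\theta$, and set $v=\sigma/\theta\le1$. By (22) and (26),

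$$\ell(s)\le w(v)/2000<\ell(v).$$

Hence $s<v$, and $A\le2\rho(v)\le1000v^2/w(\sigma)$. Substitution in (26) gives $T^2\le C\sigma^2$.

If $\sigma>\theta$, apply $u\ge\log u$ to the second term of (27). This gives $T^2\le C\rho(1)(1+\sigma^2)\le C\sigma^2$, completing the proof.

## APPENDIX F
## PROOF OF THEOREM 6

After $j$ bases, the filter matrix is $v_jI$, where $v_0=\sigma^2$. The sequence is decreasing and $v_1\le\delta^2$. For $j\ge1$,

$$v_{j+1}=v_j\big(1-\sqrt{v_j}/\Delta\big),\qquad\text{so}\qquad v_{j+1}^{-1/2}\ge v_j^{-1/2}+\frac1{2\Delta}.$$

Thus $v_R\le16\delta^2/(R+3)^2$, and Theorem 1 gives the distortion bound.

The quantizer outputs are determined by $x$ and the dither. Their conditional entropy given the dither therefore equals $I(x;y)$. Let $\tilde x=x+\tau\zeta$, where $\zeta$ is an independent standard Gaussian vector. Given $\tilde x$, each $z_k$ has standard deviation at most $\tau$. Since the measurement noises are independent, (17) gives

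$$I(x;y)\le I(x;\tilde x)+\sum_{k<rR}I(z_k;y_k\mid\tilde x)
\le\frac r2\log\Big(1+\frac{\sigma^2}{\tau^2}\Big)+\frac{rR\pi\tau}{\sqrt3\Delta}.$$

Choose $\tau=\sqrt3\Delta/(\pi R)$, so that the last term equals $r$. The distortion bound implies $D\le\sigma^2$ and $D\le(4\pi^2/3)\tau^2$. Hence

$$1+\frac{\sigma^2}{\tau^2}\le\Big(1+\frac{4\pi^2}3\Big)\frac{\sigma^2}D,$$

which proves the entropy bound.

## REFERENCES

[1] R. M. Gray and T. G. Stockham, Jr., "Dithered quantizers," *IEEE Trans. Inform. Theory*, vol. 39, pp. 805–812, 1993.

[2] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inform. Theory*, vol. 47, pp. 457–464, 2001.

[3] N. T. Thao and M. Vetterli, "Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates," *IEEE Trans. Signal Processing*, vol. 42, pp. 519–531, 1994.

[4] V. K. Goyal, M. Vetterli, and N. T. Thao, "Quantized overcomplete expansions in $\mathbb R^N$: Analysis, synthesis, and algorithms," *IEEE Trans. Inform. Theory*, vol. 44, pp. 16–31, 1998.

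[5] A. M. Powell, "Mean squared error bounds for the Rangan–Goyal soft thresholding algorithm," *Appl. Comput. Harmon. Anal.*, vol. 29, pp. 251–271, 2010.

[6] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: Random polytopes and coverage processes," *Found. Comput. Math.*, vol. 16, pp. 395–423, 2016.

[7] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," arXiv:2108.07630, 2021.

[8] H. Xu and Y. Li, "Set membership estimation for stochastic linear contextual bandits," arXiv:2606.20022, 2026.

[9] F. C. Schweppe, "Recursive state estimation: Unknown but bounded errors and system inputs," *IEEE Trans. Automat. Contr.*, vol. 13, pp. 22–28, 1968.

[10] E. Fogel and Y. F. Huang, "On the value of information in system identification—Bounded noise case," *Automatica*, vol. 18, pp. 229–238, 1982.

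[11] R. E. Curry, *Estimation and Control with Quantized Measurements*. Cambridge, MA: MIT Press, 1970.

[12] C. J. Masreliez, "Approximate non-Gaussian filtering with linear state and observation relations," *IEEE Trans. Automat. Contr.*, vol. 20, pp. 107–110, 1975.

[13] A. Ribeiro, G. B. Giannakis, and S. I. Roumeliotis, "SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations," *IEEE Trans. Signal Processing*, vol. 54, pp. 4782–4795, 2006.

[14] R. T. Sukhavasi and B. Hassibi, "The Kalman-like particle filter: Optimal estimation with quantized innovations/measurements," *IEEE Trans. Signal Processing*, vol. 61, pp. 131–136, 2013.

[15] P. Tichavský, C. H. Muravchik, and A. Nehorai, "Posterior Cramér–Rao bounds for discrete-time nonlinear filtering," *IEEE Trans. Signal Processing*, vol. 46, pp. 1386–1396, 1998.

[16] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant, "Finite-sample maximum likelihood estimation of location," in *Advances in Neural Information Processing Systems*, vol. 35, 2022.

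[17] M. Zakai and J. Ziv, "Lower and upper bounds on the optimal filtering error of certain diffusion processes," *IEEE Trans. Inform. Theory*, vol. 18, pp. 325–331, 1972.

[18] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[19] S. M. Kakade and A. Y. Ng, "Online bounds for Bayesian algorithms," in *Advances in Neural Information Processing Systems*, vol. 17, 2004.

[20] D. Barber and F. Agakov, "The IM algorithm: A variational approach to information maximization," in *Advances in Neural Information Processing Systems*, vol. 16, 2003.

[21] R. Zamir and M. Feder, "Rate-distortion performance in coding bandlimited sources by sampling and dithered quantization," *IEEE Trans. Inform. Theory*, vol. 41, pp. 141–154, 1995.

[22] Z. Cvetković and I. Daubechies, "Single-bit oversampled A/D conversion with exponential accuracy in the bit-rate," in *Proc. IEEE Data Compression Conf.*, 2000.

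[23] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, pp. 307–358, 2007.

[24] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Berkeley, CA: Univ. California Press, 1958.

[25] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, pp. 1903–1921, 1999.
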